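# Optimal evaluation complexity of Jacobian-based and higher-order methods for smooth monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines how many evaluations of a monotone mapping $h$ and its derivatives are needed to find a point $x$ of a known closed convex set with $\|h(x)\|\le\epsilon$. We assume that a feasible zero lies within distance $R$ of a feasible initial point, that $\|Dh\|\le L$ and $\|D^ph\|\le M$ for an integer $p\ge2$, and that $\epsilon$ is at most a small constant times $\min\{LR,MR^p\}$. Only evaluations are counted. There are three main results: (i) in the worst case over dimensions and sets, the optimal number has order $\min\{(LR/\epsilon)^2,(LMR^{p+1}/\epsilon^2)^{2/(3p-1)}\}$, so for $p=2$ the exponent of $1/\epsilon$ is $4/5$, twice the unconstrained one; (ii) with suitable parameters, the hybrid conjugate gradient algorithm of Ma and Wang attains the first term; (iii) in each fixed dimension $n\ge3$, if also $\|D^2h\|\le MR^{p-2}$ and $MR^{p-1}\le L\le\infty$, the order is $\min\{\ln(LR/\epsilon),(MR^p/\epsilon)^{(n-2)/p}\}$. Without a bound on the Lipschitz constant, the cost is exponential in $n$, although the unconstrained cost is dimension-free. The lower bounds hold on the nonnegative orthant, even for randomized methods that receive derivatives of all orders.

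**Keywords:** constrained nonlinear systems of equations; monotone mapping; projection method; higher-order method; lower complexity bound

**Mathematics Subject Classification:** 65K05, 65H10, 90C60

## 1. Introduction

### 1.1. Background overview

Monotone equations with convex constraints arise in equilibrium models and in signal restoration. They take the form

$$h(x)=0,\quad x\in H, \tag{1.1}$$

where $H\subseteq\mathbb R^n$ is non-empty, closed and convex, and $h:\mathbb R^n\to\mathbb R^n$ is monotone. We write $\|\cdot\|$ for the Euclidean norm and the induced multilinear norms, $\mathbb B(u,s)$ for a closed ball, and $P_H$ for the projection onto $H$.

Some methods for (1.1) use only values of $h$. A recent example is the hybrid PRP-HS-LS algorithm of Ma and Wang [1], called Algorithm MPHL. It is based on the hyperplane projection of Solodov and Svaiter [2], and its convergence analysis needs no Lipschitz condition but gives no rate. Other methods use the Jacobian or an approximation of it [2–4]. Ma and Wang contrast the two types by their cost per iteration. We ask how many evaluations derivatives can save, and whether an efficient guarantee is possible without a Lipschitz bound.

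For $H=\mathbb R^n$, much is known. On Lipschitz mappings, projection methods with conjugate gradient directions reach the residual $\epsilon$ in $O(\epsilon^{-2})$ evaluations [5], and anchoring improves this to $O(\epsilon^{-1})$ [6]. Monteiro and Svaiter [7] obtained global bounds for a Newton-type method. More recently, H. Zhang et al. [8], X. Zhang et al. [9], and Jiang and Yoon [10] identified $2/(3p-1)$ as the optimal exponent of $1/\epsilon$ when $D^{p-1}h$ is Lipschitz continuous.

These higher-order results also cover variational inequalities, but they do not settle (1.1). At an approximate solution of a variational inequality, $h(x)$ may be a long vector normal to $H$. The stopping test in [1] requires $h(x)$ itself to be small. We show that this difference changes the complexity.

### 1.2. Formulation of the complexity problem

Fix an integer $p\ge2$ and an initial point $x_0\in H$. We use the following assumptions:

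(S1) The problem (1.1) has a solution $x_*$ with $\|x_*-x_0\|\le R$.

(S2) $(h(x)-h(y))^{\mathrm T}(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

(S3) $h$ is of class $C^p$, and $\|D^ph\|\le M$ on $\mathbb R^n$.

(S4) $\|Dh\|\le L$ on $\mathbb R^n$.

An *$\epsilon$-solution* is a point $x\in H$ with $\|h(x)\|\le\epsilon$. A method knows $H$, $x_0$ and the constants. It evaluates $h$ at adaptively chosen points of $\mathbb R^n$ and then outputs a point. All other computation is free. In our upper bounds an evaluation returns $h,Dh,\dots,D^{p-1}h$. Our hard examples are $C^\infty$, and the lower bounds allow an evaluation to return all derivatives.

Let $\mathcal N_n$ be the least $N$ such that, for every $H\subseteq\mathbb R^n$ and $x_0\in H$, some deterministic method finds an $\epsilon$-solution within $N$ evaluations whenever (S1)–(S4) hold. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and may change between occurrences. We also fix a sufficiently small $c_0=c_0(p)>0$.

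For $\epsilon\le c_0\min\{LR,MR^p\}$, Theorems 1 and 2 show that $\sup_n\mathcal N_n$ has order

$$Q=\min\left\{\Big(\frac{LR}{\epsilon}\Big)^2,\ \Big(\frac{LMR^{p+1}}{\epsilon^2}\Big)^{\frac{2}{3p-1}}\right\}. \tag{1.2}$$

Theorems 3 and 4 treat fixed $n\ge3$ under an additional bound on $D^2h$, which is automatic for $p=2$. They allow $L=\infty$, meaning that (S4) is dropped. A restriction on $\epsilon$ is necessary: if $\epsilon\ge LR$, then $x_0$ is an $\epsilon$-solution, and if $\epsilon\ge MR^p$, one Taylor polynomial suffices to find one.

Several ingredients come from earlier work. The use of second differences to control warm starts appears in [8]. Our chain of flattened ramps is of the kind used in [10]; see also [11]. Random rotations with a radial truncation follow Carmon et al. [12], while nested intervals and hidden bumps are classical [13]. The new steps are a triangular coupling that turns the location of a hidden zero into a residual on $H$, and the localization argument in Theorem 4.

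Replacing $h(x)$ by $h(x_0+Rx)$ changes $(L,M)$ to $(LR,MR^p)$. We therefore take $x_0=0$ and $R=1$ in all algorithms, lemmas and proofs.

## 2. Description of the proposed algorithm

This section describes the penalty, the projection step, and the algorithm that attains the second term of (1.2).

First, for $\Lambda\ge0$ and $\eta>0$, define

$$B(x)=h(x)+\Lambda(x-P_H[x]),\qquad B_\eta(x)=B(x)+\eta x. \tag{2.1}$$

The mapping $I-P_H$ is monotone and non-expansive. Hence $B$ is monotone, $B(x_*)=0$, and $B_\eta$ is $\eta$-strongly monotone.

Second, let $E$ be monotone with $E(u_*)=0$. Suppose that $E(z)\ne0$, put $e=E(z)/\|E(z)\|$, and assume $\varrho=e^{\mathrm T}(u-z)\ge0$. Monotonicity gives $e^{\mathrm T}(u-u_*)\ge\varrho$, and so we have the standard inequality [2]

$$\|u-\gamma\varrho e-u_*\|^2\le\|u-u_*\|^2-\gamma(2-\gamma)\varrho^2,\qquad \gamma\in(0,2). \tag{2.2}$$

The following Taylor projection procedure uses this step for $E=\lambda h+E_0$, where $\lambda>0$ and $E_0$ is known, continuous and $1$-strongly monotone.

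**Procedure TP$(E,u,s)$**

1. Evaluate $h$ at $u$. Form $\tilde E$ from $E$ by replacing $h$ with its Taylor polynomial of degree $p-1$ at $u$.
2. Choose $z$ with $z=P_{\mathbb B(u,s)}[z-\tilde E(z)]$, and evaluate $E(z)$.
3. If $\|E(z)\|\le s$, return $z$. Otherwise set $u:=u-\frac{E(z)^{\mathrm T}(u-z)}{\|E(z)\|^2}E(z)$ and go to Step 1.

The point in Step 2 exists by Brouwer's theorem, and finding it needs no evaluation of $h$.

Finally, we apply this procedure to a sequence of regularized problems.

**Algorithm PTP** (penalized Taylor projection)

**Input:** $\Lambda\ge0$ and $0<\delta\le M$.

1. Set $\eta:=M$ and $w:=\mathrm{TP}(B_M/M,0,1)$.
2. If $4\eta\le\delta$, output $w$. Otherwise set $\eta:=\eta/2$ and
$$K:=(M/\eta)^{2/(3p-1)},\qquad\lambda:=1/(K\eta),\qquad s:=K^{-3/2}/2.$$
3. While $\|B_\eta(w)\|>\eta$, set
$$w:=\mathrm{TP}\big(x\mapsto x-w+\lambda B_\eta(x),\ w-\lambda B_\eta(w),\ s\big).$$
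4. Go to Step 2.

## 3. Analysis of algorithmic properties

### 3.1. Properties of the penalty and the projection step

The first lemma converts a small value of $B$ into an $\epsilon$-solution.

**Lemma 1.** *Assume (S1) and (S2), and let $\|z\|\le3$. Then*

$$\Lambda\|z-P_H[z]\|^2\le4\|B(z)\|. \tag{3.1}$$

*If also $h$ is $\Lambda$-Lipschitz on $\mathbb B(0,3)$, $\epsilon\le\Lambda$ and $\|B(z)\|\le\epsilon^2/(25\Lambda)$, then $P_H[z]$ is an $\epsilon$-solution.*

*Proof.* Put $d=z-P_H[z]$. Since $x_*\in H$, we have $d^{\mathrm T}(z-x_*)\ge\|d\|^2$. With (S2), this gives $B(z)^{\mathrm T}(z-x_*)\ge\Lambda\|d\|^2$, and (3.1) follows from $\|z-x_*\|\le4$.

Under the further hypotheses, $\Lambda\|d\|\le2\epsilon/5$. Also $\|P_H[z]\|\le3$, because $0\in H$. Therefore

$$\|h(P_H[z])\|\le\|h(z)\|+\Lambda\|d\|\le\|B(z)\|+2\Lambda\|d\|\le\epsilon.\qquad\square$$

We shall use an elementary fact twice: if $a\neq0$ and $\|b-a\|\le\|a\|/2$, then $b\ne0$ and the angle between $a$ and $b$ is at most $\pi/6$.

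**Lemma 2.** *Assume (S2), (S3) and $\lambda Ms^{p-1}\le1$. Then $\mathrm{TP}(E,u,s)$ returns a point $z$ after at most $8(1+\|z-u\|^2/s^2)$ evaluations, where $u$ is the input point.*

*Proof.* Since $E$ is continuous and $1$-strongly monotone, it has a unique zero $u_*$. Consider a round that starts at $u'$, produces $z'$, and does not return. Taylor's theorem gives

$$\|E(z')-\tilde E(z')\|\le\lambda Ms^p/p!\le s/2<\|E(z')\|/2.$$

Thus $\tilde E(z')\ne0$. The equation in Step 2 then shows that $\|u'-z'\|=s$ and that $\tilde E(z')$ is a positive multiple of $u'-z'$. By the angle bound, (2.2) holds with $\gamma=1$ and $\varrho\ge\sqrt3s/2$.

Hence there are at most $1+\frac43\|u-u_*\|^2/s^2$ rounds, each with two evaluations. The returned point satisfies $\|z-u_*\|\le\|E(z)\|\le s$. Thus $\|u-u_*\|^2\le2\|z-u\|^2+2s^2$, which gives the result. □

### 3.2. Properties of convergence

For $\Lambda=0$, the next lemma recovers the unconstrained exponent of [8–10]. We include a proof because we need a bound that is independent of $L$ and $\Lambda$ and has no logarithmic factor.

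**Lemma 3.** *Under (S1)–(S3), Algorithm PTP outputs $w$ with $\|w\|\le3$ and $\|B(w)\|\le\delta$ after at most $C(M/\delta)^{2/(3p-1)}$ evaluations.*

*Proof.* First, suppose that $\|B_\eta(w)\|\le\eta$. Strong monotonicity gives $\eta\|w-x_*\|\le\|B_\eta(w)-\eta x_*\|\le2\eta$. Consequently,

$$\|w\|\le3,\qquad\|B(w)\|\le4\eta,\qquad\|B_{\eta/2}(w)\|\le5\eta/2. \tag{3.2}$$

This applies after Step 1, which therefore uses at most $80$ evaluations by Lemma 2. It also applies after each completed Step 3, which proves the claims about the output.

Next, consider one execution of Step 3, with iterates $w_0,w_1,\dots$. Its parameters satisfy $K\ge1$ and $\lambda Ms^{p-1}\le1$. Put

$$v_k=\lambda B_\eta(w_k),\qquad\Delta_k=w_{k+1}-w_k,\qquad r_k=\|\Delta_k+v_k\|.$$

Thus $r_k$ is the distance between the input and output of the corresponding call of TP. We have $\|v_0\|\le5/K$ by (3.2), and $\|\Delta_k+v_{k+1}\|\le s$ by the stopping test of TP. Strong monotonicity gives $\Delta_k^{\mathrm T}(v_{k+1}-v_k)\ge\|\Delta_k\|^2/K$. Hence

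$$\begin{aligned}\|v_k\|^2-\|v_{k+1}\|^2&=r_k^2-\|\Delta_k+v_{k+1}\|^2+2\Delta_k^{\mathrm T}(v_{k+1}-v_k)\\&\ge r_k^2-s^2+2\|\Delta_k\|^2/K.\end{aligned}$$

Unless this call is the last, $\|v_{k+1}\|>1/K$. Then $\|\Delta_k\|\ge1/K-s\ge1/(2K)$, and the right-hand side is at least $r_k^2+s^2$. The loop therefore ends, and summation gives

$$\sum_k(r_k^2+s^2)\le25/K^2+2s^2\le102Ks^2.$$

By Lemma 2, this execution uses at most $816K$ evaluations.

Finally, the values of $K$ grow geometrically, and the last $\eta$ exceeds $\delta/8$. Adding the costs proves the lemma. □

To obtain the first term of (1.2), we recall Algorithm MPHL. Write $h_k=h(x_k)$. When its parameters satisfy $0<\hat t<1$ and $\mu>0$, [1, Lemma 1] gives constants $0<a_1\le1\le a_2$, depending only on these parameters, such that its directions satisfy

$$h_k^{\mathrm T}d_k\le-a_1\|h_k\|^2,\qquad\|d_k\|\le a_2\|h_k\|.$$

It backtracks from $\alpha=\beta$ until $z_k=x_k+\alpha d_k$ satisfies

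$$-h(z_k)^{\mathrm T}d_k\ge\sigma\alpha\|h(z_k)\|\|d_k\|^2.$$

It then takes the step in (2.2), with $E=h$, $u=x_k$ and $z=z_k$, and projects onto $H$.

**Theorem 1.** *If $\epsilon\le\min\{LR,MR^p\}$, then $\mathcal N_n\le CQ$ for all $n$. More precisely, under (S1)–(S4):*

(i) *Algorithm MPHL, with fixed $\hat t\in(0,1)$, $\mu>0$, $\gamma\in(0,2)$ and with $\beta=a_1/(2La_2^2)$, $0<\sigma\le2/(3R)$, finds an $\epsilon$-solution from $O((LR/\epsilon)^2)$ values of $h$;*

(ii) *Algorithm PTP with suitable inputs, followed by a projection onto $H$, finds an $\epsilon$-solution within $C(LMR^{p+1}/\epsilon^2)^{2/(3p-1)}$ evaluations.*

*Proof.* For (i), suppose inductively that $\|x_k-x_*\|\le1$, so that $\|h_k\|\le L$. The first trial point $z=x_k+\beta d_k$ satisfies

$$-h(z)^{\mathrm T}d_k\ge(a_1-L\beta a_2^2)\|h_k\|^2=\tfrac{a_1}2\|h_k\|^2,\qquad\|h(z)\|\le\tfrac32\|h_k\|.$$

Since $\sigma\beta\|h(z)\|\|d_k\|^2\le\frac{a_1}2\|h_k\|^2$, this point is accepted. Then (2.2) holds with $\varrho\ge\beta a_1\|h_k\|/3$, and projection onto $H$ does not increase the distance to $x_*$. Each iteration with $\|h_k\|>\epsilon$ thus reduces $\|x_k-x_*\|^2$ by at least a fixed multiple of $\epsilon^2/L^2$, at the cost of two evaluations.

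For (ii), apply Lemmas 3 and 1 with $\Lambda=L$ and $\delta=\epsilon^2/(25L)$. □

## 4. Hard examples for large-scale systems

### 4.1. General setups

All lower bounds use $H=\mathbb R^n_+$ and $x_0=(R,\dots,R,0)^{\mathrm T}$. After normalization,

$$H=[-1,\infty)^{n-1}\times[0,\infty).$$

We denote the last coordinate by $y$. The following lemma lets us append an equation containing an arbitrary Lipschitz function of the other variables.

**Lemma 4.** *Let $G$ be $\mu$-strongly monotone, let $F$ be $\ell$-Lipschitz, and suppose that $\mu,\Lambda>0$ and $\mu\Lambda\ge\ell^2$. Then $(x,y)\mapsto(G(x),\Lambda y+F(x))$ is $\frac12\min\{\mu,\Lambda\}$-strongly monotone. Here $y$ and $F$ may be vector-valued.*

*Proof.* If the increments of $x$ and $y$ have norms $a$ and $b$, the relevant inner product is at least $\mu a^2+\Lambda b^2-\ell ab\ge\frac12(\mu a^2+\Lambda b^2)$. □

We shall choose a scalar $F$ that vanishes at the zero of $G$ but equals $2\epsilon$ at the points a method reaches. Without the constraint, a negative $y$ would cancel this residual. On $H$ it cannot.

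Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Define

$$\phi(t)=\int_0^t(1-\chi(\tau))\,d\tau,\qquad\Pi(x)=\frac{x}{\|x\|}\int_0^{\|x\|}\chi(\tau/2)\,d\tau,\qquad\Pi(0)=0.$$

Then $\phi=0$ on $(-\infty,1/2]$, $0\le\phi'\le1$, and $\max\{0,t-1\}\le\phi(t)\le t$ for $t\ge0$.

The mapping $\Pi$ is smooth, is the identity on $\mathbb B(0,1)$, and takes values in $\mathbb B(0,2)$. Its Jacobian is symmetric with eigenvalues in $[0,1]$, so it is non-expansive. Each derivative is bounded, since $\Pi$ is homogeneous of degree zero outside $\mathbb B(0,2)$. These bounds do not depend on the dimension, because $D^j\Pi(x)[v_1,\dots,v_j]$ can be computed in the span of $x,v_1,\dots,v_j$.

For an integer $m\ge1$ and orthonormal vectors $u_1,\dots,u_{2m}\in\mathbb R^{n-1}$, set

$$b=\frac1{\sqrt{2m}},\qquad a=\frac b{8m},\qquad q=1-\frac1{8m},\qquad v=\frac1{\sqrt m}\sum_{i=m+1}^{2m}u_i,$$

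$$T(x)=bu_1+qa\sum_{i=1}^{2m-1}\phi(u_i^{\mathrm T}x/a)\,u_{i+1}.$$

With $\theta=c_1\min\{L,Mm^{-3(p-1)/2}\}$ and a sufficiently small $c_1=c_1(p)>0$, the example is

$$h(x,y)=\Big(\theta\big(x-T(\Pi(x))\big),\ \ \tfrac L2y+2\epsilon\chi\big(3v^{\mathrm T}\Pi(x)\big)\Big). \tag{4.1}$$

**Lemma 5.** *If $\epsilon\le c_0\min\{L,M\}$ and $m\le cQ$, then (4.1) satisfies (S1)–(S4).*

*Proof.* First, define $\xi_1=b$ and $\xi_{i+1}=qa\phi(\xi_i/a)$. Then $0\le\xi_{i+1}\le\xi_i\le b$ and

$$\xi_{i+1}\ge q(\xi_i-a)\ge\xi_i-2a.$$

Thus $b/2\le\xi_i\le b$ for $i\le2m$. The vector $\xi=\sum_{i=1}^{2m}\xi_iu_i$ satisfies $\|\xi\|\le1$, $T(\Pi(\xi))=\xi$ and $v^{\mathrm T}\xi\ge1/\sqrt8>1/3$. Hence $(\xi,0)\in H$ is a zero of $h$, and (S1) holds.

Next, orthonormality shows that $T$ is $q$-Lipschitz and that $\|D^jT\|\le Ca^{1-j}$ for $1\le j\le p$. By the chain rule,

$$\|Dh\|\le2\theta+L/2+C\epsilon,\qquad\|D^ph\|\le C\theta m^{3(p-1)/2}+C\epsilon.$$

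This gives (S3) and (S4) for small $c_0$ and $c_1$.

Finally, the first block of $h$ is $\theta/(8m)$-strongly monotone, and the term containing $\chi$ is $C\epsilon$-Lipschitz. By Lemma 4, (S2) holds if $L\theta/m\ge C\epsilon^2$. This follows from

$$m\le cL^2/\epsilon^2\qquad\text{and}\qquad m^{(3p-1)/2}\le cLM/\epsilon^2,$$

and both inequalities hold when $m$ is at most a sufficiently small multiple of $Q$. □

### 4.2. Complexity bounds

The next theorem shows that no method improves on the order in Theorem 1.

**Theorem 2.** *Let $\epsilon\le c_0\min\{LR,MR^p\}$ and $1\le N\le cQ$. Take $H=\mathbb R^n_+$ and $x_0=(R,\dots,R,0)^{\mathrm T}$.*

(i) *If $n\ge3N+4$, every deterministic method with $N$ evaluations fails to find an $\epsilon$-solution for some $C^\infty$ mapping satisfying (S1)–(S4).*

(ii) *If $n\ge CN^3\ln(N+1)$, every randomized method with $N$ evaluations succeeds with probability at most $1/4$ on some such mapping.*

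*Consequently, $cQ\le\sup_n\mathcal N_n\le CQ$.*

*Proof.* Take $m=N+1$. For $k\le m$, obtain $h^{[k]}$ from (4.1) by deleting the terms $i\ge k$ of the sum in $T$ and replacing the last component by $\frac L2y+2\epsilon$. This mapping depends only on $u_1,\dots,u_k$.

Simulate the method, answering its $k$th evaluation with $h^{[k]}$. Let $(x^k,y^k)$, $k\le N$, be the evaluation points, and let $(x^m,y^m)$ be the output. For a fixed random seed, $x^k$ depends only on $u_1,\dots,u_{k-1}$. Suppose that

$$|u_i^{\mathrm T}\Pi(x^k)|<a/2\qquad\text{for }1\le k\le m,\quad k\le i\le2m. \tag{4.2}$$

Then $|3v^{\mathrm T}\Pi(x^k)|\le3\sqrt m\,a/2<1/2$, so $h=h^{[k]}$ near $(x^k,y^k)$. By induction, the simulation is the actual run on $h$. If the output is feasible, the last component of $h$ there is $\frac L2y^m+2\epsilon>\epsilon$. Thus (4.2) implies failure.

For (i), choose $u_1,u_2,\dots$ in turn, with $u_i$ orthogonal to the earlier vectors and to $x^1,\dots,x^{\min\{i,m\}}$. This is possible since $n-1\ge3m$. As $\Pi(x^k)$ is a multiple of $x^k$, (4.2) holds.

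For (ii), choose the orthonormal system uniformly at random. Given the seed and $u_1,\dots,u_{k-1}$, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a space of dimension $n-k$. For a uniform unit vector $u\in\mathbb R^d$ and a fixed unit vector $e$, we have $\Pr(|u^{\mathrm T}e|\ge t)\le2\exp(-dt^2/2)$ [14, Lemma 2.2]. Since $\|\Pi(x^k)\|\le2$, the probability that (4.2) fails is at most

$$4m^2\exp\big(-(n-m)a^2/32\big).$$

Because $a^{-2}=128m^3$, this is at most $1/4$ for the stated $n$. Averaging gives one system for which the success probability is at most $1/4$.

The last assertion follows from (i) and Theorem 1, since $cQ\ge1$ when $c_0$ is small. □

In particular, Algorithm MPHL with the parameters of Theorem 1 has optimal dimension-free order when $MR^{p-1}/L\ge(LR/\epsilon)^{3(p-1)}$ and $\epsilon\le c_0LR$. In this range, derivatives save at most a constant factor.

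The doubling of the exponent also occurs when feasibility is required only to a tolerance proportional to $\epsilon$.

**Corollary 1.** *Assume only (S1)–(S3), and let $\epsilon\le c_0MR^p$ and $0<\tau\le R$. In the worst case over dimensions and sets, the optimal number of evaluations for finding $x$ with $\|h(x)\|\le\epsilon$ and $\operatorname{dist}(x,H)\le\tau$ has order $(MR^{p+1}/(\epsilon\tau))^{2/(3p-1)}$.*

*Proof.* Apply Lemma 3 with $\Lambda=\epsilon/(2\tau)$ and $\delta=\epsilon\tau/8$. By (3.1), its output satisfies $\operatorname{dist}(w,H)\le\tau$, and so $\|h(w)\|\le\delta+\Lambda\tau\le\epsilon$.

For the lower bound, replace $L/2$ in (4.1) by $\epsilon/(2\tau)$ and take $\theta=c_1Mm^{-3(p-1)/2}$. The proof of Lemma 5 gives (S1)–(S3) whenever $m^{(3p-1)/2}\le cM/(\epsilon\tau)$. An admissible output has $y\ge-\tau$, so under (4.2) its residual is at least $3\epsilon/2$. The proof of Theorem 2 now applies. □

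## 5. Fixed dimension and systems without a Lipschitz bound

### 5.1. General setups

In this section $n\ge3$ and $MR^{p-1}\le L\le\infty$. We add one assumption, which coincides with (S3) when $p=2$:

(S5) $\|D^2h\|\le MR^{p-2}$ on $\mathbb R^n$.

Let $\mathcal N'_n$ be defined as $\mathcal N_n$, but under (S1)–(S5). Dividing $h$ and $\epsilon$ by $MR^p$, we may take $R=M=1$ and $L\ge1$ in the proofs.

We first construct a scalar equation with a hidden zero. Put $\kappa=4^{-p}$, and fix a $C^\infty$ function $f$ such that

$$f(t)=t\ \text{ for }|t|\ge1,\qquad f(t)=\kappa(t-\tfrac12)\ \text{ on }[\tfrac14,\tfrac34],\qquad f'\ge\kappa.$$

It exists because the required average slopes on $[-1,\frac14]$ and $[\frac34,1]$ exceed $\kappa$.

Let $\mu_0=\mu_0(p)>0$ be small, and put $\mu_k=\mu_0\kappa^k$ and $\ell_k=4^{-k}/2$. Given signs $\varsigma_1,\dots,\varsigma_J\in\{-1,1\}$, define

$$m_0=0,\qquad m_{k+1}=m_k+\varsigma_{k+1}\ell_k/2,\qquad I_k=(m_k-\ell_k,m_k+\ell_k).$$

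The intervals are nested, and the two possible choices of $I_{k+1}$ are disjoint. Start with $g_0(t)=\mu_0t$. Let $g_{k+1}=g_k$ outside $I_k$, and on $I_k$ set

$$g_{k+1}(t)=\varsigma_{k+1}\mu_k\ell_k\,f\big(\varsigma_{k+1}(t-m_k)/\ell_k\big).$$

By induction, $g_k$ is $C^\infty$ and equals $\mu_k(t-m_k)$ on $I_k$. Since $\mu_k\ell_k^{-p}=2^p\mu_0$, the function $g=g_J$ satisfies

$$g(m_J)=0,\qquad g'\ge\mu_J,\qquad|g^{(j)}|\le C\mu_0\quad(1\le j\le p). \tag{5.1}$$

At each point outside $I_k$, the functions $g$ and $g_k$ have the same value and the same derivatives.

### 5.2. Complexity bounds

For the lower bound, we apply Lemma 4 twice. A method must then either locate the zero of $g$ very accurately or search blindly in $n-2$ variables.

**Theorem 3.** *Let $n\ge3$, $MR^{p-1}\le L\le\infty$ and $\epsilon\le c_0MR^p$. Take $H=\mathbb R^n_+$ and $x_0=(R,\dots,R,0)^{\mathrm T}$. If*

$$1\le N\le\min\big\{c\ln(LR/\epsilon),\ (cMR^p/\epsilon)^{(n-2)/p}\big\},$$

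*then every randomized method with $N$ evaluations finds an $\epsilon$-solution with probability at most $1/4$ on some $C^\infty$ mapping satisfying (S1)–(S5). The constant $c$ does not depend on $n$.*

*Proof.* First, we define the example. Let $J=16N$ and $r=(C_1\epsilon)^{1/p}\le1$, where $C_1=C_1(p)\ge1$ is large. Let $W$ be a maximal $2r$-separated subset of $\mathbb B(0,1/2)\subset\mathbb R^{n-2}$. Comparing volumes gives $|W|\ge(4r)^{-(n-2)}$. For small $c$ we have $N\le(64r)^{-(n-2)}$, and hence $|W|\ge16N$.

For $w_*\in W$, define on $\mathbb R\times\mathbb R^{n-2}\times\mathbb R$

$$h(t,w,y)=\begin{pmatrix}g(t)\\ \nu w-\nu\chi\big((t-m_J)^2/\ell_J^2\big)w_*\\ \Lambda y+2\epsilon-2\epsilon\chi\big(\|w-w_*\|^2/r^2\big)\end{pmatrix}. \tag{5.2}$$

Here $\nu=c_2\mu_J\ell_J^2$ and $\Lambda=C_2\epsilon/\nu$, with $c_2\le1$ small and $C_2$ large, both depending only on $p$. The point $(m_J,w_*,0)$ is a feasible zero of norm at most $1$, so (S1) holds.

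The coupling term in the second block is $C\nu/\ell_J$-Lipschitz. For small $c_2$, Lemma 4 shows that the first two blocks form a $\nu/2$-strongly monotone mapping. The coupling term in the third block has Lipschitz constant at most $C\epsilon/r\le C\sqrt\epsilon$. For large $C_2$, a second application of Lemma 4 gives (S2).

Apart from the term $\Lambda y$, the derivatives of orders $1,\dots,p$ of the three blocks are bounded, respectively, by

$$C\mu_0,\qquad C\nu\ell_J^{-p}\le C\mu_0,\qquad C\epsilon r^{-p}=C/C_1.$$

Choose $\mu_0$ and $C_1$ so that each bound is at most $1/4$. Then (S3) and (S5) hold. Moreover, $4\Lambda\le\epsilon\exp(CN)\le L$ when $N\le c\ln(L/\epsilon)$. Thus $\|Dh\|\le\Lambda+3/4\le L$, which is (S4).

Next, choose the signs and $w_*$ independently and uniformly, and run the method on

$$h^\circ(t,w,y)=(g(t),\ \nu w,\ \Lambda y+2\epsilon).$$

We reveal the signs only when needed. Suppose that $j$ signs are known and the evaluation point has first coordinate $t$. While $j<J$ and $t\in I_j$, reveal the next sign and increase $j$. When this loop ends, the known signs determine the answer.

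Each new sign ends the loop with conditional probability at least $1/2$. The expected number of signs revealed in $N$ evaluations is therefore at most $2N$. If some evaluation has $t\in I_J$, then all $J$ signs are revealed. By Markov's inequality, this has probability at most $1/8$.

The run on $h^\circ$ is independent of $w_*$, and the open balls of radius $r$ about the points of $W$ are disjoint. Hence the probability that an evaluation point or the output has $\|w-w_*\|<r$ is at most $(N+1)/|W|\le1/8$.

Finally, outside these two events, $h$ and $h^\circ$ give the same answers and so lead to the same output. If that output is feasible, the last component of $h$ there is at least $2\epsilon$. The average success probability is thus at most $1/4$, and the same bound holds for at least one choice of the signs and $w_*$. □

Without monotonicity, covering $\mathbb B(x_0,R)$ by Taylor models takes on the order of $(MR^p/\epsilon)^{n/p}$ evaluations. The last theorem shows that, when $L=\infty$, monotonicity reduces the dimension in this count by exactly two.

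**Theorem 4.** *Let $n\ge3$, $MR^{p-1}\le L\le\infty$ and $\epsilon\le c_0MR^p$. Then, with constants depending only on $n$ and $p$,*

$$\mathcal N'_n=\Theta\left(\min\Big\{\ln\frac{LR}\epsilon,\ \Big(\frac{MR^p}\epsilon\Big)^{\frac{n-2}p}\Big\}\right).$$

*Proof.* The lower bound follows from Theorem 3. For the upper bound we use two classical facts. A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume [15]. A convex body in $\mathbb R^d$ contains an ellipsoid whose dilation by the factor $d$ about its center contains the body [16].

Evaluate $h$ at $0$, and put

$$A=Dh(0),\quad\alpha=\|A\|,\quad\Lambda=\alpha+3,\quad\delta=\epsilon^2/(25\Lambda),\quad r=\epsilon^{1/p}.$$

By (S5), the mapping $x\mapsto h(x)-Ax$ is $3$-Lipschitz on $\mathbb B(0,3)$. On this ball $h$ is therefore $\Lambda$-Lipschitz, and the mapping $B$ in (2.1) is $2\Lambda$-Lipschitz. By Lemma 1, we may stop on finding $z\in\mathbb B(0,3)$ with $\|B(z)\|\le\delta$.

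*Step 1: the logarithmic bound.* Put $\tau=\delta/(4\Lambda)$ and start with $\Omega=\mathbb B(0,2)$. Let $u$ be the centroid of $\Omega$. If $\|B(u)\|>\delta$, evaluate at $z=u-\tau B(u)/\|B(u)\|$. Since $\|B(z)-B(u)\|\le\delta/2$, the angle bound and monotonicity give

$$B(z)^{\mathrm T}(u-x_*)\ge B(z)^{\mathrm T}(u-z)\ge\tfrac\tau2\|B(z)\|.$$

Intersect $\Omega$ with $\{x:B(z)^{\mathrm T}(x-u)\le0\}$ and repeat. Every $\Omega$ contains $\mathbb B(x_*,\tau/2)$, so the process stops after $O(n\ln(\Lambda/\epsilon))$ evaluations.

Since $\Lambda\le4L$, this proves the first bound in the minimum. It also proves the second if $\alpha\le10^7\epsilon^{-3}$. For the second bound, we may thus assume $\alpha>10^7\epsilon^{-3}$.

*Step 2: reduction to a covering.* It suffices to find $O(r^{-(n-2)})$ balls of radius $r$ whose union contains $x_*$. Indeed, an evaluation at each center gives a Taylor polynomial with error at most $\epsilon/2$ on that ball. We then choose a feasible point in one of the balls at which the corresponding polynomial has norm at most $\epsilon/2$. The point $x_*$ qualifies, and every qualifying point is an $\epsilon$-solution.

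By (S5),

$$\|h(0)+Ax_*\|\le1/2. \tag{5.3}$$

Let $S=(A+A^{\mathrm T})/2$, which is positive semidefinite. Suppose first that $\|S\|\le\alpha/3$. The skew-symmetric matrix $A-S$ has norm at least $2\alpha/3$, and its nonzero singular values occur in pairs. Hence $A$ has two singular values of size at least $\alpha/3$. Then (5.3) determines two orthogonal coordinates of $x_*$ to within $3/(2\alpha)\le r$, which gives the covering.

Otherwise there is a unit vector $e$ with $e^{\mathrm T}Ae\ge\alpha/3$. Write $x_*=t_*e+w_*$ with $w_*\perp e$. By (5.3), $t_*$ lies within $r$ of a known affine function of $w_*$ with Lipschitz constant at most $3$. It remains to confine $w_*$ to a slab of width $O(r)$ in $e^\perp$.

*Step 3: a cut in $e^\perp$ from four evaluations.* Fix $w\perp e$ with $\|w\|\le1$, and put $z(t)=te+w$. Write

$$e^{\mathrm T}B(z(t))=\varphi_1(t)+\varphi_2(t),\qquad\varphi_2(t)=e^{\mathrm T}\big(h(z(t))-Az(t)\big).$$

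The function $\varphi_1$ is known, continuous and $\alpha/3$-strongly increasing on $\mathbb R$, while $\varphi_2$ is $3$-Lipschitz on $[-2,2]$. Thus

$$t\mapsto P_{[-2,2]}\big[\varphi_1^{-1}(-\varphi_2(t))\big]$$

is a contraction of $[-2,2]$ with factor $9/\alpha$, and one application costs one evaluation.

Let $\bar t$ be its fixed point, and write $B(z(\bar t))=\bar\zeta e+\bar b$ with $\bar b\perp e$. Either $\bar\zeta=0$, or $|\bar t|=2$ and $\bar\zeta$ has the sign opposite to $\bar t$. As $|t_*|\le1$, we obtain $\bar\zeta(\bar t-t_*)\le-|\bar\zeta|$. Monotonicity of $B$ now gives $\bar b^{\mathrm T}(w-w_*)\ge|\bar\zeta|$.

Three iterations from $0$ produce $t$ with $|t-\bar t|\le2(9/\alpha)^3$. A fourth evaluation gives $B(z(t))=\zeta e+b$, with $b\perp e$. Since $\Lambda\le2\alpha$, $r\ge\epsilon$ and $\alpha>10^7\epsilon^{-3}$,

$$\|B(z(t))-B(z(\bar t))\|\le4\Lambda(9/\alpha)^3\le r\delta/12.$$

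Using $\|w-w_*\|\le2$, we conclude that

$$b^{\mathrm T}(w-w_*)\ge|\zeta|-r\delta/4.$$

If $\|b\|\le\delta/4$, then $|\zeta|\le3\delta/4$, so $\|B(z(t))\|\le\delta$ and we stop. Otherwise, the unit vector $d=b/\|b\|$ satisfies

$$d^{\mathrm T}(w_*-w)\le r. \tag{5.4}$$

*Step 4: the slab.* Start with the unit ball $\Omega_0$ of $e^\perp$. Apply Step 3 at the centroid $w_j$ of $\Omega_j$, obtaining $d_j$, and set

$$\Omega_{j+1}=\Omega_j\cap\{w:d_j^{\mathrm T}(w-w_j)\le0\}.$$

Unless we stop earlier, after $k=O(n\ln(2/r))$ cuts the volume of $\Omega_k$ is less than that of a ball of radius $r$. By (5.4), $w_*$ belongs to the known convex set

$$\Omega'=\Omega_0\cap\bigcap_{j<k}\{w:d_j^{\mathrm T}(w-w_j)\le r\}.$$

This set contains no ball of radius $2r$, since the concentric ball of radius $r$ would lie in $\Omega_k$. If $\Omega'$ has empty interior in $e^\perp$, it lies in a hyperplane of $e^\perp$. Otherwise, the ellipsoid from [16] has a semi-axis shorter than $2r$. In either case, $\Omega'$ lies in a slab of width at most $4nr$.

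Together with Step 2, this uses $O(\ln(2/r)+r^{-(n-2)})=O(\epsilon^{-(n-2)/p})$ evaluations. □

## 6. Conclusions

We have determined the dimension-free evaluation complexity of (1.1) under (S1)–(S4) for small $\epsilon$. With a Lipschitz Jacobian, the order $\epsilon^{-2}$ attained by Algorithm MPHL can be improved to $\epsilon^{-4/5}$ and no further. At every order $p\ge2$, the constraint doubles the optimal exponent of $1/\epsilon$.

The constraint also makes the Lipschitz constant of $h$ essential. The convergence analysis in [1] does not need this constant, and neither does the unconstrained bound in Lemma 3. On the orthant, however, every method needs exponentially many evaluations in the dimension when this constant is unrestricted, even under (S3) and (S5).

Our upper bounds do not count the arithmetic cost of the model problems. In addition, the hard examples have nonsymmetric Jacobians, so they leave the corresponding question for gradient mappings unanswered.
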